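# BOUNCING WALKS IN A CONVEX BODY AND A VOLUME ALGORITHM WITH $\tilde O(n^{3.5})$ OPERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that approximates, with relative error $\varepsilon$, the volume of an arbitrary convex body in $\mathbb R^n$ given by a separation oracle and by bounds on its inner and outer radius. It uses $\tilde O(n^{3.5}+n^{\omega+1}\varepsilon^{-2})$ arithmetic operations on real numbers and $\tilde O(n^2\varepsilon^{-2})$ oracle calls, where $\omega\le 2.372$ is an exponent of matrix multiplication. For fixed $\varepsilon$ this is $\tilde O(n^{3.5})$ operations, including the rounding of the body and all changes of coordinates. The best published algorithms need order $n^4$ operations just to write down their queries.

The proof rests on two tools. One is a bound on the decay of entropy for a walk that bounces off the boundary of a convex body. The other is a procedure that rounds a convex body from a polylogarithmic number of random points and $\tilde O(n^2)$ oracle calls.

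## 0. Introduction.

### a. Survey of results.

Lovász and Simonovits (1993) approximate the volume of a convex body, given by a separation oracle, with $\tilde O(n^7)$ oracle calls and $\tilde O(n^8)$ arithmetic operations. At the end of their paper they point out a further cost. The walk runs in an affine image of the body, so each query has to be mapped back, and this takes $n^2$ operations.

Later work has concentrated on the number of calls. The table gives the bounds for general bodies and fixed error, without logarithmic factors. For the earlier algorithms, the last column is only the cost of writing down the queries. Applying the affine map in the ordinary way costs another factor of $n$.

| | calls | operations |
|---|---|---|
| Lovász and Simonovits (1993) | $n^7$ | $\ge n^8$ |
| Kannan, Lovász and Simonovits (1997) | $n^5$ | $\ge n^6$ |
| Lovász and Vempala (2006) | $n^4$ | $\ge n^5$ |
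| Jia, Laddha, Lee and Vempala (2026) [JLLV] | $n^{3.5}$ | $\ge n^{4.5}$ |
| Liu, Peng, Stepin and Tang (2026) [LPST] | $n^3$ | $\ge n^4$ |
| this paper | $n^2$ | $n^{3.5}$ in total |

The bounds of [JLLV] and [LPST] combine a rounding algorithm with the Gaussian cooling of Cousins and Vempala (2018) [CV]. They need only membership queries. We work with a separation oracle, as Lovász and Simonovits did, and we use the separating hyperplanes throughout. Our main concern is the last column. The precise result is Theorem 3.3.

The cost of the affine map can be shared. If $n$ independent walks run side by side, their queries are transformed by one matrix multiplication. (Fast matrix multiplication is used in [JLLV] for explicitly given polytopes.) The difficulty lies in the work that is sequential. A walk is usually brought near its stationary distribution through about $\sqrt n$ successive phases. Moreover, rounding proceeds by doubling a ball that is intersected with the body, and one doubling can raise the variance in some direction by a factor of order $n^2$ (cf. [LPST]). A single reflecting walk then needs about $n^2$ reflections, which cost $n^4$ operations. We use three ideas to deal with this.

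Section 1 removes the successive phases. We analyze a walk that moves on straight lines and bounces off the boundary, and we show that it reduces relative entropy at a geometric rate. Hence it can start from a very small ball. The walk is a variant of the bouncy particle sampler (Peters and de With 2012; Bouchard-Côté, Vollmer and Doucet 2018), with the normal velocity redrawn as in Michel, Durmus and Sénécal (2020). Reflected motion from a warm start was analyzed by Eberle and Lörler and applied to rounding in [LPST].

The idea of obtaining fast entropy decay by differentiating the Wasserstein distance along the motion is not ours. For smooth potentials it appears in recent preprints of Lu, of Monmarché and Wang, and of Mitra, Srinivasan, Wang and Wibisono. We quote these from memory and use no result from them. We give a full proof for walls without any smoothness.

Section 2 contains the main new step. Estimating a covariance matrix from samples takes at least $n$ points. We show that, with the help of the oracle, polylogarithmically many points are enough. Around each point we cut out a small piece of the body, in which $n$ short walks can run side by side. The average covariance of the pieces reveals every direction in which the body is nearly longest. The pieces are analogous to the measures in the stochastic localization of Eldan (2013), and the repeated rescaling follows [JLLV].

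Section 3 supplies these few points. We sample from the doubled body with a weight of width about $\sqrt n$. This takes $\tilde O(n^{1.5})$ bounces, and a logarithmic number of repetitions rounds the doubled body itself. The volume is then computed along the lines of [CV], with all samples independent.

### b. Computational model.

The input is an error bound $0<\varepsilon<1$ and a convex body $K\subseteq\mathbb R^n$. We are given numbers $r_0,R_0$ such that $K$ lies in the ball of radius $R_0$ about $0$ and contains some ball of radius $r_0$. The *separation oracle* is a fixed measurable rule which, for a point $y$, either confirms that $y\in K$ or returns $a\ne0$ with $a\cdot x\le a\cdot y$ for all $x\in K$. It confirms exactly the points of $K$.

We compute with exact real numbers. An *operation* is an arithmetic operation, a comparison, a square root, an exponential or logarithm, or the drawing of a uniform or normal random number. We do not analyze bit complexity, and the work done inside the oracle is counted only through the number of calls. Let $\omega\in[2,3]$ be such that $n\times n$ matrices can be multiplied with $O(n^\omega)$ operations. We may take $\omega=2.372$ (Alman et al. 2025). Inverses and Cholesky factors cost $\tilde O(n^\omega)$.

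Put $\Xi=CnR_0/(r_0\varepsilon)$ with a large absolute constant $C$, and $\ell=\log\Xi$. Thus $\ell$ may be assumed large. The notation $\tilde O$ hides a fixed power of $\ell$. We use three further terms.

* A quantity is *polynomial* if it is $\Xi^{O(1)}$.
* It is *tiny* if it is $e^{-\Omega(\ell^2)}$.
* It is *negligible* if, for any prescribed constant $c$, it can be made smaller than $\Xi^{-c}$ at the price of constant factors in the running time.

A convex body is *tame* if it contains a ball of radius $r$ and lies within distance $1/r$ of the origin, where $1/r$ is polynomial and known.

All bodies below have dimension $\tilde O(n)$. They arise from $K$ by a bounded number of affine maps, products with a Euclidean space, and intersections with simple explicit sets. So a separation query for such a body takes one call to the oracle for $K$, a bounded number of products of a stored matrix with a vector, and $\tilde O(n)$ further operations. We call this amount of work an *access*.

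**0.1. Lemma.** *If $N$ independent computations use the same stored matrices and each takes at most $q$ accesses, then together they can be carried out with*
$$\tilde O\big(q\,(n^2N^{\omega-2}+n^{\omega-1}N)\big)$$
*operations.*

**Proof.** Run them side by side and collect the $N$ vectors into a matrix. Cut the matrices into square blocks of order $\min\{n,N\}$. ∎

### Notation and preliminaries.

$B$ is the unit ball, $\gamma$ the standard Gaussian measure, and $C$ an absolute constant that may change from line to line. We write $h$ for differential entropy, $D(\cdot\|\cdot)$ for relative entropy, and $W$ for the quadratic Wasserstein distance. A measure $\pi$ *satisfies $\mathrm T(\tau)$* if $W(\nu,\pi)^2\le\tau^2D(\nu\|\pi)$ for all $\nu$.

We use the following known facts. In them, $\nu$ is a log-concave distribution in $\mathbb R^d$ with mean $m$ and covariance matrix $\Sigma$.

**(F1)** The support of $\nu$ contains $m+\Sigma^{1/2}B$. If $\nu$ is uniform on a convex body, the body lies in $m+(d+1)\Sigma^{1/2}B$ (Kannan, Lovász and Simonovits 1995; [LPST, Lemma 2.1]). A convex body $L$ with inradius $\beta$ satisfies $1/\beta\le\operatorname{area}(\partial L)/\operatorname{vol}(L)\le d/\beta$.

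**(F2)** The Poincaré constant satisfies $C_P(\nu)\le C\log(d+1)\|\Sigma\|$ (Klartag 2023). If $\nu$ has density $e^{-|x|^2/2\sigma^2}$ times a log-concave function, then $C_P(\nu)\le\sigma^2$ and $\Sigma\preceq\sigma^2I$ (Brascamp–Lieb). A 1-Lipschitz function differs from its median by more than $Cs\sqrt{C_P(\nu)}$ with probability at most $Ce^{-s}$ (Gromov–Milman).

**(F3)** For $s\ge C\sqrt d$ we have $\nu\{|\Sigma^{-1/2}(x-m)|\ge s\}\le e^{-s/C}$ (Paouris 2006). If $\nu\{|x-c|\le s\}\ge2/3$, then $\nu\{|x-c|\ge ts\}\le Ce^{-t/C}$ for $t\ge1$, and so $\mathbf E|x-c|^2\le Cs^2$ (Borell's lemma).

**(F4)** The measure $\gamma$ satisfies $\mathrm T(\sqrt2)$. A measure as in the second sentence of (F2) satisfies $\mathrm T(\sqrt2\sigma)$. The uniform distribution on a ball of radius $\rho$ in $\mathbb R^k$ satisfies $\mathrm T(C\rho/\sqrt k)$. The property $\mathrm T(\tau)$ is preserved by products, and an $a$-Lipschitz image satisfies $\mathrm T(a\tau)$. See Ledoux (2001) and Villani (2009).

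**(F5)** Let independent, identically distributed, positive semidefinite matrices of order $d$ have norm at most $a$, and let their expectation have norm at most $b$. For $0<x\le1$, the average of $N$ of them differs from the expectation by more than $x$ in norm with probability at most $2d\exp(-Nx^2/(Ca(b+1)))$ (Tropp 2012).

**(F6)** Given a separation oracle for a tame body in $\mathbb R^d$, the method of Vaidya (1996) finds a point of it with $\tilde O(d)$ queries and $\tilde O(d^{\omega+1})$ operations.

Apply (F6) to $\{x:\ x\pm(r/2)e_i\in L\text{ for all }i\}$, testing the $2d$ points side by side. This finds a *center* of a tame body $L$, by which we mean the center of an inscribed ball of known inverse polynomial radius. The cost is $\tilde O(n^2)$ calls and $\tilde O(n^{\omega+1})$ operations.

## 1. The bouncing walk.

### a. Definition of the walk.

Let $L\subseteq\mathbb R^d$ be tame with a center at the origin, say $rB\subseteq L\subseteq r^{-1}B$. Let $\pi$ be the uniform distribution on $L$, and let $\phi(x)=\inf\{s>0:\ x\in sL\}$. The function $\phi$ is convex and $(1/r)$-Lipschitz, and $|\nabla\phi|\ge r$ wherever the gradient exists.

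Fix a time $T$ and a number $\kappa\ge1$ such that $T$, $1/T$ and $\log\kappa$ are polynomial. Put
$$H=d+\log\kappa+\ell^2 .$$
Call a quantity *moderate* if it is bounded by a fixed polynomial in $H,1/r,T,1/T$. We choose an inverse polynomial $\eta$ so small that its product with each moderate quantity below is negligible. Then we set
$$\Lambda=8H/\eta,\qquad \delta=\eta r/(\Lambda\sqrt d).$$

Let $\xi$ be uniform in $[-\delta,\delta]^d$, and define
$$u(x)=\Lambda(\phi(x)-1)_+,\qquad U(x)=\mathbf E\,u(x+\xi).$$
Note that $|\xi|\le\eta$ and $|u(x+\xi)-u(x)|\le\eta$. Let $\mu$ be the probability measure with density $e^{-U}/c_\mu$. From
$$e^{-u}=\int_1^\infty \mathbf 1_{sL}\,\Lambda e^{-\Lambda(s-1)}\,ds \tag{1.1}$$
and $s^d\le e^{d(s-1)}$ we get $c_\mu=(1+O(\eta))\operatorname{vol}(L)$ and $\mu\{\phi>1+\eta\}\le Ce^{-4H}$.

The *bouncing walk* $(X_t,V_t)$ moves with constant velocity $V_t$ between bounces. Bounces carry a mark $\xi$, and they occur with intensity $(V_t\cdot\nabla u(X_t+\xi))_+$ with respect to time and the distribution of $\xi$. At a bounce, let $a$ be the unit vector in the direction of $\nabla\phi(X_t+\xi)$, and let $\Pi$ be the projection onto $a^\perp$. The velocity $V$ is replaced by
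$$-Sa+\Pi\big(\sqrt{1-\eta^2}\,V+\eta G\big). \tag{1.2}$$
Here $G\sim\gamma$, the variable $S$ has density $se^{-s^2/2}$ on $s>0$, and both are drawn afresh.

A bounce happens only if $\phi(X_t+\xi)>1$. By convexity,
$$a\cdot(X_t-y)\ge-\eta\qquad\text{for all }y\in L. \tag{1.3}$$

**1.1. Lemma.** *The measure $\mu\otimes\gamma$ is stationary.*

**Proof.** The rate of bounces is at most $\Lambda|V|/r$, and a bounce increases $|V|$ by at most $S+\eta|G|$. So there are finitely many bounces in finite time.

Rule (1.2) carries the measure $(v\cdot a)_+\gamma(dv)$ to $(v\cdot a)_-\gamma(dv)$. Hence, for the density $p$ of $\mu\otimes\gamma$, the gain minus the loss caused by bounces is $-(v\cdot\nabla U)p=v\cdot\nabla_xp$. Thus $p$ is a time-independent solution of the forward equation. Expanding by the number of bounces, we see that the walk started from $p$ has density at most $p$ at any time. Both have mass 1, so they are equal. ∎

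In the rest of this section $X_0$ has distribution at most $\kappa\pi$, and $V_0\sim\gamma$ is independent of $X_0$. The distribution of the whole path is then at most $2\kappa$ times the stationary one.

Call a state $(x,v)$ *regular* if $\phi(x)\le1+\eta$ and $|v|^2\le16H$. The irregular states have stationary measure at most $Ce^{-3H}$. By the Cauchy–Schwarz inequality in the stationary measure, they contribute a tiny amount to the expectation of any fixed polynomial in $|X_t|,|V_t|,\Lambda$. In particular, except with tiny probability, the states at times $0$ and $T$ and just before all bounces in $[0,T]$ are regular.

### b. The number of bounces.

**1.2. Lemma.** *Let $N$ be the number of bounces in $[0,T]$.*

(a) *If $L$ contains a ball of radius $\beta$, then except with tiny probability*
$$N\le C\Big(\frac{HT+\sqrt H\operatorname{diam}(L)}{\beta}+\ell^2\Big).$$
*The same bound holds for $\mathbf EN$. In particular, $\mathbf EN$ is moderate.*

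(b) *If $\kappa=O(1)$, then $\mathbf EN=O(T\operatorname{area}(\partial L)/\operatorname{vol}(L))$.*

**Proof.** (a) We may assume $\beta\ge r$. Let $z$ be the center of the ball, and consider $J_t=(X_t-z)\cdot V_t$. Discarding an event of tiny probability, we assume that the states listed above are regular and that $|G|^2\le16H$ at every bounce.

Between bounces, $J$ grows at rate $|V|^2\le16H$. Also $|J_0|,|J_T|\le8\sqrt H\operatorname{diam}(L)$. At a bounce we have $V\cdot a>0$, and (1.3) with $y=z+\beta a$ gives $a\cdot(X-z)\ge\beta/2$. The tangential part of the velocity changes by at most $\eta(|V|+|G|)$. So the bounce decreases $J$ by at least $\beta S/2-\beta/8$.

We have $\operatorname{Prob}(S\ge1)>0.6$. Hence, except with tiny probability, for every $j\ge\ell^2$ at least half of the first $j$ bounces have $S\ge1$. If $N\ge\ell^2$, the bounces therefore decrease $J$ by at least $N\beta/8$ in total. This gives the bound. It carries over to $\mathbf EN$, because the rate bound $\Lambda|V|/r$ shows that $\mathbf EN^2$ is polynomial.

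(b) The expected rate of bounces is at most a constant times $\int|\nabla e^{-u}|/\operatorname{vol}(L)$. By (1.1),
$$\int|\nabla e^{-u}|\le\operatorname{area}(\partial L)\int_1^\infty s^{d-1}\Lambda e^{-\Lambda(s-1)}ds\le2\operatorname{area}(\partial L).\qquad∎$$

### c. Decay of entropy.

We first look at free motion over a short time.

**1.3. Lemma.** *Let the distribution of $(X,V)$ be at most a constant times $\mu\otimes\gamma$. Put*
$$D=\log\operatorname{vol}(L)-h(X),\qquad \mathcal I=\mathbf E\,D\big(\mathrm{law}(V\mid X)\,\|\,\gamma\big).$$
*For $s>0$ there are random points $Y_+,Y_-$, each with distribution $\pi$, such that as $s\to0$*
$$\tfrac12\mathbf E|X+sV-Y_+|^2+\tfrac12\mathbf E|X-sV-Y_-|^2\le W(X,\pi)^2+s^2\big(2\mathcal I-D+o(1)\big).$$

**Proof.** Let $Y=\nabla\psi(X)$, with $\psi$ convex, be the optimal transport of $X$ to $\pi$. By McCann (1997), $\psi$ almost surely has a second derivative $A=A(X)$ at $X$ in the sense of Alexandrov, and $\det A$ equals $\operatorname{vol}(L)$ times the density of $X$ at that point. Thus $A$ is positive definite and $\mathbf E\log\det A=D$.

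Put $Z=X+Y$, $P=(I+\partial\psi)^{-1}$ and $Q=I-P$. The maps $P$ and $Q$ are 1-Lipschitz, with $P(Z)=X$ and $Q(Z)=Y$. Since $P$ takes null sets to null sets, $Z$ has a density. At $Z$, the derivatives of $P$ and $Q$ are $(I+A)^{-1}$ and $A(I+A)^{-1}$.

Written out, the property $\mathrm T(\sqrt2)$ of $\gamma$ says that a random vector $V'$ can be coupled with $G\sim\gamma$ so that $\mathbf E\,V'\cdot G\ge d+h(V')-h(\gamma)$. Apply this to $A^{1/2}V$, conditionally on $X$. We get a vector $G\sim\gamma$, independent of $X$, with
$$\mathbf E(V\cdot A^{1/2}G\mid X=x)\ge d+h(V\mid X=x)-h(\gamma)+\tfrac12\log\det A(x). \tag{1.4}$$

Fix $j$, and let $F$ be the event that the eigenvalues of $A$ lie in $[1/j,j]$. Put $E=(I+A)A^{-1/2}G$. Let $q(z,e)$ be the density of $(Z,E)$ restricted to $F$. It is even in $e$. On $F$, let $Z_\pm=Z\pm sE$ with probability
$$\min\{1,\ q(Z\pm sE,E)/q(Z,E)\}.$$
In all other cases let $Z_\pm=Z$. This is a Metropolis step, so the pair $(Z,Z_\pm)$ is exchangeable. By the continuity of translation in $L^1$, the probability that $F$ occurs and the move is refused tends to 0 with $s$.

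Let $Y_\pm=Q(Z_\pm)$. These points have distribution $\pi$. By exchangeability and dominated convergence,
$$\mathbf E\,X\cdot(Y-Y_\pm)=\tfrac12\mathbf E\,(P(Z)-P(Z_\pm))\cdot(Q(Z)-Q(Z_\pm))=\tfrac12s^2d\operatorname{Prob}(F)+o(s^2),$$
$$\mathbf E\,V\cdot(Y_+-Y_-)=2s\,\mathbf E(\mathbf 1_F\,V\cdot A^{1/2}G)+o(s).$$
Expanding the squares, we find that the left side of the lemma equals
$$W(X,\pi)^2+s^2\Big(\mathbf E|V|^2+\mathbf E\big(\mathbf 1_F(d-2V\cdot A^{1/2}G)\big)+o(1)\Big).$$
Now use (1.4), whose right side is integrable, and let $j$ tend to infinity sufficiently slowly as $s\to0$. The coefficient of $s^2$ is then at most
$$\mathbf E|V|^2-d-2h(V\mid X)+2h(\gamma)-D+o(1)=2\mathcal I-D+o(1).\qquad∎$$

**1.4. Theorem.** *Let $D_t=\log\operatorname{vol}(L)-h(X_t)$. Then*
$$\int_0^T\frac{2(T-t)}{T^2}\,D_t\,dt\le\frac23D_0+\frac{W(X_0,\pi)^2}{3T^2}+\eta',$$
*where $\eta'$ is $\eta$ times a moderate quantity.*

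**Proof.** Let $\mathcal I_t$ be the quantity $\mathcal I$ for $(X_t,V_t)$. By Lemma 1.1, relative entropy with respect to $\mu\otimes\gamma$ does not increase. Since $U\ge0$ everywhere and $U\le\eta$ on $L$, this gives
$$\mathcal I_t+D_t\le D_0+\eta. \tag{1.5}$$

By (1.2) and (1.3), the jump $\Delta V$ of the velocity at a bounce satisfies
$$\Delta V\cdot(X-y)\le\eta\,(|V|+S+|G|)(1+|X|+1/r)\qquad\text{for all }y\in L. \tag{1.6}$$
Let $e(t)\,dt$ be the expected sum of the right side over the bounces in $[t,t+dt]$. The function $e$ is bounded. By Lemma 1.2(a) and the remark on irregular states, $\int_0^Te$ is at most $\eta$ times a moderate quantity.

Put $w(t)=\frac12W(X_t,\pi)^2$, a continuous function. We have
$$X_{t\pm s}=X_t\pm sV_t+\sum(s-|t'-t|)\,\Delta V_{t'},$$
where the sum is over the bounce times $t'$ between $t$ and $t\pm s$. Let $Y_\pm$ be any points with distribution $\pi$, and expand $\frac12|X_{t\pm s}-Y_\pm|^2$. In the cross term we replace $X_t\pm sV_t$ by the position $X_{t'}$ of the bounce, so that (1.6) applies. The error of this replacement and the square of the sum both have expectation $o(s^2)$. Indeed, they vanish unless a bounce occurs, which has probability $O(s)$, and they are at most $s^2$ times a variable with bounded moments. Thus
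$$w(t+s)+w(t-s)\le\sum_\pm\tfrac12\mathbf E|X_t\pm sV_t-Y_\pm|^2+\int_{-s}^s(s-|t'|)\,e(t+t')\,dt'+o(s^2). \tag{1.7}$$

First take both $Y_\pm$ to be the optimal image of $X_t$. Then (1.7) bounds the upper symmetric second derivative of $w$ by a constant. So $w$ is a concave function plus a quadratic one.

Next take $Y_\pm$ from Lemma 1.3. With (1.5) we obtain, for almost every $t$,
$$w''(t)\le2\mathcal I_t-D_t+e(t)\le2D_0-3D_t+2\eta+e(t).$$
The singular part of $w''$ is nonpositive. Also $w'(0+)\le0$, because $V_0$ has mean 0 and is independent of $X_0$. Therefore
$$0\le w(T)\le w(0)+\int_0^T(T-t)\big(2D_0-3D_t+2\eta+e(t)\big)\,dt.$$
Dividing by $3T^2/2$ gives the theorem. ∎

A *round* starts from a point $X_0\in L$. We draw $V_0\sim\gamma$ and a time $\theta$ with density $2(T-t)/T^2$ on $[0,T]$. We run the walk until time $\theta$ and return $X_\theta/(1+\eta)$. With tiny probability this point is outside $L$. For the analysis, we imagine that it is then replaced by a point drawn from $\pi$.

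**1.5. Corollary.** *Suppose that $\pi$ satisfies $\mathrm T(\tau)$ and that $T=2\tau$. If the starting distribution is at most $(\kappa/2)\pi$, then after $O(\ell)$ rounds the total variation distance from $\pi$ is negligible.*

**Proof.** Let one round take $\nu$ to $\nu'$. By Lemma 1.1, the round increases the supremum of the density by a factor of at most $1+O(\eta d)$. So all distributions that occur are at most $\kappa\pi$.

By the concavity of entropy, $\log\operatorname{vol}(L)-h(X_\theta)$ is at most the integral in Theorem 1.4. The contraction by $1+\eta$ adds at most $\eta d$.

Let $F$ be the event $\phi(X_\theta)>1+\eta$, and let $p$ be its probability. Comparison with $\mu$ shows that removing this part of the distribution adds at most
$$p\log(1/p)+O(p)+\mathbf E(\mathbf 1_FU(X_\theta)),$$
which is tiny. Mixing in $\pi$ does not increase the relative entropy. Hence, up to a negligible term,
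$$D(\nu'\|\pi)\le\Big(\frac23+\frac1{12}\Big)D(\nu\|\pi).$$
The initial value is at most $\log\kappa$, which is polynomial. Pinsker's inequality finishes the proof. ∎

### d. Simulation with a separation oracle.

The oracle gives $\phi$ and $\nabla\phi$ only approximately, and errors in a billiard path may grow quickly. The random mark $\xi$ and the noise in (1.2) let us couple the simulated path with the true one so that the two coincide.

**1.6. Lemma.** *A round can be simulated with $\tilde O(1)$ accesses for each straight segment of the path. The simulated path equals the true path except with negligible probability.*

**Proof.** The number of segments is moderate, and all speeds are at most $4\sqrt H$, except with tiny probability. So it is enough to simulate one segment and the bounce at its end with total variation error $O(\eta)$. Let the segment start in the state $(x,v)$.

*The time and the mark.* For almost every $\xi$, convexity gives
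$$c_\xi(t):=\int_0^t(v\cdot\nabla u(x+\xi+t'v))_+\,dt'=u(x+\xi+tv)-\min_{0\le t'\le t}u(x+\xi+t'v).$$
The time and mark of the next bounce have density $c_\xi'(t)\exp(-\mathbf E_{\xi'}c_{\xi'}(t))$. Since $|c_\xi-c_{\xi'}|\le4\eta$, we make an error $O(\eta)$ by using $c_\xi'(t)e^{-c_\xi(t)}$ instead. In other words, we draw $\xi$ first, and then a time with distribution function $1-e^{-c_\xi(t)}$. If this time is after the end of the round, there is no bounce.

We can evaluate $c_\xi(t)$ to any inverse polynomial accuracy with $O(\ell^2)$ accesses, using bisection for $\phi$ and trisection for the minimum. The density of the time is the product of two monotone functions, bounded by $\Lambda|v|/r$ and by 1. So its total variation as a function is polynomial. Divide the remaining time into polynomially many short equal cells, choose the cell by binary search in the distribution function, and choose a uniform time in that cell. If the cells are short enough and the evaluations accurate enough, the error is at most $\eta$.

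*The normal.* Let $y=x+\xi+tv$. By bisection, find a positive multiple $y'\notin L$ of $y$ very close to the boundary. Let $a'$ be the vector returned by the oracle at $y'$, and put $g=a'/(a'\cdot y')$. Then $g\cdot z\le\phi(z)$ for all $z$, and $g\cdot y\ge\phi(y)-\epsilon$, where $\epsilon$ is an inverse polynomial of our choice. Taking $z=y\pm se_i$, we get
$$|g_i-\partial_i\phi(y)|\le\frac{\phi(y+se_i)+\phi(y-se_i)-2\phi(y)+\epsilon}{s}.$$
For fixed $t$, the average of the right side over $\xi$ is at most $s/(r\delta)+\epsilon/s$. (This averaging is from Lee, Sidford and Vempala 2018.) Take $s=\sqrt\epsilon$. The joint density of $(t,\xi)$ is polynomially bounded, and $|\nabla\phi|\ge r$. So, for small enough $\epsilon$, the vector $\hat a=g/|g|$ is within any prescribed inverse polynomial distance of $a$, except with probability $\eta$.

*The new velocity.* We use (1.2) with $\hat a$ in place of $a$. The density of (1.2) at $z$ is a constant times
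$$(-z\cdot a)_+\exp\Big(-\frac{(z\cdot a)^2}2-\frac{|\Pi(z-\sqrt{1-\eta^2}\,v)|^2}{2\eta^2}\Big).$$
Outside a set of probability $\eta$, we have $-z\cdot a\ge\eta$ and $|z|$ is polynomial. There the logarithm of the density is Lipschitz near $a$ with a polynomial constant. So the replacement causes an error $O(\eta)$. ∎

**1.7. Theorem.** *Let $L$ be a tame body with a known center. Suppose that its uniform distribution $\pi$ satisfies $\mathrm T(\tau)$, where $\tau$ is known and $\tau,1/\tau$ are polynomial.*

(a) *If $L$ contains a ball of radius $\beta$, whose position need not be known, then we can draw a point from $\pi$, with negligible error, using $\tilde O\big((d\tau+\sqrt d\operatorname{diam}(L))/\beta\big)$ accesses.*

(b) *There is a Markov kernel $\mathcal K$ on $L$ such that $\int|\mathcal Kg-\pi(g)|\,d\pi$ is negligible, uniformly over all $g$ with $|g|\le1$. From a starting point with distribution $\pi$, it can be simulated with negligible error using $\tilde O(1+N)$ accesses, where the number $N$ of bounces satisfies*
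$$\mathbf EN=\tilde O\big(\tau\operatorname{area}(\partial L)/\operatorname{vol}(L)\big).$$

**Proof.** (a) Start uniformly in $rB$, and take $\kappa=2r^{-2d}$, so that $H=\tilde O(d)$. Apply Corollary 1.5 and Lemmas 1.2(a) and 1.6. We abort if the number of bounces exceeds its bound.

(b) Let $\mathcal K$ consist of the rounds in Corollary 1.5, with $\kappa=6$. Let $\chi$ be the sign of $\mathcal Kg-\pi(g)$, and write $\chi=(2+\chi)-2$. After normalization, both $(2+\chi)\pi$ and $2\pi$ are at most $3\pi$. So $\int\chi\,(\mathcal Kg-\pi(g))\,d\pi$ is negligible. The cost follows from Lemmas 1.2(b) and 1.6. ∎

## 2. Rounding from few points.

### a. Spindles.

Our walk samples uniform distributions. To imitate a Gaussian weight, we add dimensions. For a given dimension $d$, put
$$k=\lceil100d+\ell^{20}\rceil .$$
For $\sigma>0$ let $\rho=\sigma\sqrt{2k}$, and define the *spindle* and its weight function by
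$$\mathcal S_\sigma=\{(x,x')\in\mathbb R^d\times\mathbb R^k:\ |x|^2/\rho+|x'|\le\rho\},\qquad f_\sigma(x)=(1-|x|^2/\rho^2)_+^k .$$
The spindle is convex, contains $(\rho/2)B$, and has diameter $O(\rho)$. We note that
$$f_\sigma(x)\ge e^{-|x|^2/\sigma^2}\qquad\text{if }|x|\le\sigma\sqrt k. \tag{2.1}$$

For a convex body $K\subseteq\mathbb R^d$ and a point $c\in\mathbb R^d$, put
$$K[c,\sigma]=(K\times\mathbb R^k)\cap\big((c,0)+\mathcal S_\sigma\big).$$
The first component of a uniform point of $K[c,\sigma]$ has density proportional to $\mathbf 1_K(x)f_\sigma(x-c)$.

**2.1. Lemma.** (a) *This first component has Poincaré constant at most $\sigma^2$ and covariance at most $\sigma^2I$. The uniform distribution on $K[c,\sigma]$ satisfies $\mathrm T(C\sigma)$.*

(b) *If $\zeta$ has density proportional to $f_\sigma$ on $\mathbb R^d$ and $e$ is a unit vector, then*
$$\mathbf E|\zeta|^2\le d\sigma^2,\qquad\mathbf E(e\cdot\zeta)^4\le C\sigma^4,\qquad\mathbf E(e\cdot\nabla\log f_\sigma(\zeta))^2\le9/\sigma^2 .$$

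**Proof.** With $b=|x|^2/\rho^2$, the Hessian of $-\log f_\sigma$ lies between $\sigma^{-2}I$ and $3\sigma^{-2}(1-b)^{-2}I$. The lower bound and (F2) give the first sentence of (a) and the first two inequalities of (b).

Let $x$ be the first component, and let $z$ be an independent uniform point of the ball of radius $\rho$ in $\mathbb R^k$. Then $(x,(1-|x-c|^2/\rho^2)z)$ is uniform in $K[c,\sigma]$. This map is 3-Lipschitz, so (F4) completes (a).

By integration by parts, the last expectation in (b) is the expected second derivative of $-\log f_\sigma$ in the direction $e$. The variable $b$ has the beta distribution with parameters $d/2$ and $k+1$. Therefore
$$\mathbf E(1-b)^{-2}=\frac{(k+d/2)(k+d/2-1)}{k(k-1)}\le3.\qquad∎$$

**2.2. Corollary.** *Suppose that $K$ contains a ball of radius $\beta\le\rho/4$ whose center is within $\rho/4$ of $c$, and that $K[c,\sigma]$ is tame with a known center. Then we can draw a uniform point of $K[c,\sigma]$, with negligible error, using $\tilde O(d\sigma/\beta)$ accesses.*

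**Proof.** The body $K[c,\sigma]$ contains a ball of radius $\beta$. Apply Theorem 1.7(a). ∎

### b. Random pieces of a convex body.

Let $X$ be uniform in $K$, with covariance matrix $\Sigma$ and Poincaré constant $C_P$. Let $(\zeta,\zeta')$ be an independent uniform point of $\mathcal S_\sigma$, and put $c=X-\zeta$. We call $K[c,\sigma]$ a *random piece* of $K$. Given $c$, the point $(X,\zeta')$ is uniform in $K[c,\sigma]$. So a random piece comes with an exact starting point for the walk.

Let
$$\Gamma=\mathbf E\operatorname{Cov}(X\mid c).$$
Part (b) of the next lemma is close to known bounds for estimation in Gaussian noise; see Klartag and Ordentlich (2025).

**2.3. Lemma.** (a) *If $K$ contains a ball of radius $\beta$, then*
$$\mathbf E\,\frac{\operatorname{area}(\partial K[c,\sigma])}{\operatorname{vol}(K[c,\sigma])}\le\frac d\beta+\frac{2(d+k)}\rho .$$

(b) $\ \Gamma\preceq\Sigma\preceq\big(1+3\sqrt{C_P}/\sigma\big)^2\,\Gamma$.

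**Proof.** (a) The density of $c$ is $\operatorname{vol}(K[c,\sigma])/(\operatorname{vol}(K)\operatorname{vol}(\mathcal S_\sigma))$. The boundary of the piece lies in $\partial K\times\mathbb R^k$ and in the boundary of the shifted spindle. By Fubini's theorem,
$$\int\operatorname{area}(\partial K[c,\sigma])\,dc\le\operatorname{area}(\partial K)\operatorname{vol}(\mathcal S_\sigma)+\operatorname{vol}(K)\operatorname{area}(\partial\mathcal S_\sigma).$$
Now use (F1).

(b) The first inequality is the law of total variance. For the second, let $F(x)=v\cdot x$ be a linear function. Put
$$\hat F(c)=\mathbf E(F(X)\mid c),\qquad g(x)=\mathbf E(\hat F(c)\mid X=x).$$
Then $\mathbf E(F(X)-\hat F(c))^2=v^T\Gamma v$. By Jensen's inequality, $\mathbf E(F-g)^2\le v^T\Gamma v$.

Let $p$ be the density of $\zeta$. Since $\int\nabla p=0$,
$$\nabla g(x)=\int(\hat F(c)-F(x))\,\nabla p(x-c)\,dc .$$
Take the inner product with the unit vector in the direction of $\nabla g(x)$. The Cauchy–Schwarz inequality and Lemma 2.1(b) give
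$$|\nabla g(x)|^2\le9\sigma^{-2}\,\mathbf E\big((\hat F(c)-F(x))^2\mid X=x\big).$$
So $\operatorname{Var}g\le9C_P\sigma^{-2}v^T\Gamma v$. The triangle inequality for $F=(F-g)+g$ finishes the proof. ∎

### c. The rounding algorithm.

Let $K\subseteq\mathbb R^d$ be tame, with $d=\tilde O(n)$. By (F1) we know a multiple $M_0$ of the identity and a polynomial $\lambda_0$ such that $M_0\preceq\Sigma\preceq\lambda_0M_0$. Put $\lambda_j=2^{-j}\lambda_0$ and $\sigma^2=C_1\ell$, where $C_1$ is a large constant. The numbers $m=\tilde O(1)$ and $N,b=\tilde O(d)$ are fixed in the proof below.

**Rounding Algorithm.** For $j=0,1,\dots$, as long as $\lambda_j\ge5$, do the following in coordinates in which $M_j=I$.

(a) From $m$ new uniform points of $K$, form $m$ random pieces $K[c,\sigma]$. Find a center of each piece by (F6), without using its starting point.

(b) In each piece, apply the kernel $\mathcal K$ of Theorem 1.7(b) to the starting point $2N$ times independently. Stop any run that makes more than $b$ bounces.

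(c) Group the runs in each piece into pairs. If a pair ends at points with first components $X',X''$, put $w=(X'-X'')/\sqrt2$. If one of its runs was stopped, or no center was found, put $w=0$.

(d) Let $\hat\Gamma$ be the average of the $mN$ matrices $ww^T$, and put $M_{j+1}=I+\hat\Gamma$.

When $\lambda_j<5$, return $M=5M_j$.

**2.4. Theorem.** *The Rounding Algorithm uses $\tilde O(1)$ independent uniform points of $K$, $\tilde O(n^2)$ oracle calls and $\tilde O(n^{\omega+1})$ operations. Except with negligible probability, $\Sigma\preceq M\preceq O(\ell)\Sigma$.*

**Proof.** There are $O(\ell)$ stages. We prove by induction that
$$\Sigma\preceq\lambda_jM_j,\qquad M_j\preceq(j+1)(1+1/\ell)^j\,\Sigma. \tag{2.2}$$
The last factor is $O(\ell)$, so (2.2) gives the assertion about $M$. Assume (2.2) for $j$, and use coordinates in which $M_j=I$.

**Claim.** *Except with negligible probability, $\|\hat\Gamma-\Gamma\|\le1/\ell$.*

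By (2.2) and (F1), $K$ contains a ball of radius $\Omega(\ell^{-1/2})$. By Lemma 2.3(a), the expected ratio of area to volume for a piece is $\tilde O(d)$. By Markov's inequality and (F1), the piece is tame except with negligible probability. By Lemma 2.1(a) and Theorem 1.7(b), a run makes $\tilde O(d)$ bounces in expectation. Choose $b=\tilde O(d)$ so that a run is stopped with probability at most $\ell^{-6}$.

Let $\Gamma_i$ be the expectation of $ww^T$, given the $i$-th piece and its starting point. If no run were stopped, $\Gamma_i$ would be the covariance of the first component of the output of $\mathcal K$. Apply Theorem 1.7(b) to the coordinates of $x-c$ and to their pairwise products. Except with negligible probability, this covariance differs negligibly from $\operatorname{Cov}(X\mid c)$, which is at most $\sigma^2I$. Stopping only removes positive semidefinite terms. Hence $\|\Gamma_i\|\le2\sigma^2$ except with negligible probability.

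Without stopping, each of $X'-c$ and $X''-c$ has the distribution of $\zeta$, up to a negligible error. By the Cauchy–Schwarz inequality and Lemma 2.1(b), stopping reduces $\mathbf E(e\cdot w)^2$ by $O(\sigma^2\ell^{-3})$ for every unit vector $e$. So $\|\mathbf E\Gamma_i-\Gamma\|\le1/(3\ell)$.

The $\Gamma_i$ are independent and identically distributed. Apply (F5) to them, after replacing by 0 those of norm greater than $2\sigma^2$. For a suitable $m=\tilde O(1)$, their average is within $1/(3\ell)$ of $\mathbf E\Gamma_i$.

Finally, $|w|^2\le2\rho^2=\tilde O(d)$. Apply (F5) within each piece. For a suitable $N=\tilde O(d)$, the average of $ww^T$ over the $i$-th piece is within $1/(3\ell)$ of $\Gamma_i$. This proves the claim.

By (F2), $C_P\le C\ell\lambda_j$. If $C_1$ is large, Lemma 2.3(b) gives
$$\Sigma\preceq\big(1+\sqrt{\lambda_j}/4\big)^2\,\Gamma\preceq(\lambda_j/2)\,\Gamma,$$
since $\lambda_j\ge5$. By the claim,
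$$\Gamma\preceq M_{j+1}\preceq(1+1/\ell)I+\Sigma .$$
This proves (2.2) for $j+1$.

A stage consists of $\tilde O(n)$ runs, each with $\tilde O(n)$ accesses, and all with the same stored matrices. Lemma 0.1 bounds their cost by $\tilde O(n^{\omega+1})$. Finding the centers and changing the coordinates costs no more. ∎

## 3. A volume algorithm.

### a. Outline.

We return to the input body $K\subseteq\mathbb R^n$, and from now on $k=\lceil100n+\ell^{20}\rceil$. A coordinate system *fits* a distribution if the covariance matrix satisfies $\Omega(1/\ell)I\preceq\Sigma\preceq I$. It fits a body if it fits the uniform distribution on the body.

The preliminary part finds coordinates that fit $K$. The main part writes the volume as a product of ratios of the integrals $\int_Kf_\sigma$, and estimates each ratio from independent samples.

### b. Preliminary part.

The following lemma shows that a weight of width $\sigma$ helps to round a body whose mean square radius is almost as large as $\sigma^2$. Paouris' inequality is used for a similar purpose in [JLLV].

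**3.1. Lemma.** *Let $\pi$ be uniform on a convex body $K'\subseteq\mathbb R^n$. Suppose that $\mathbf E_\pi|x-c|^2\le R^2$, where $R\le k$, and let $\sigma\ge2\sqrt k$. Let $\nu$ have density proportional to $\mathbf 1_{K'}(x)f_\sigma(x-c)$, with mean $m$ and covariance $\Sigma$. Then*
$$\big(\mathbf E_\pi|\Sigma^{-1/2}(x-m)|^2\big)^{1/2}\le C\big(\sqrt n+R^2/\sigma^2\big).$$
*If $R=O(\sigma)$, then $\Sigma$ and the covariance of $\pi$ are within constant factors of each other.*

**Proof.** The ball $|x-c|\le2R$ has $\pi$-measure at least $3/4$. On this ball, (2.1) gives $d\nu/d\pi\ge f_\sigma(x-c)\ge e^{-4R^2/\sigma^2}$. By (F3), for $s\ge C\sqrt n$,
$$\pi\{|\Sigma^{-1/2}(x-m)|\ge s\}\le\tfrac14+e^{4R^2/\sigma^2-s/C}.$$
This is at most $1/3$ for some $s=O(\sqrt n+R^2/\sigma^2)$. Borell's lemma gives the first assertion.

If $R=O(\sigma)$, then $\mathbf E_\pi f_\sigma(x-c)=\Omega(1)$, so $\nu\le O(1)\pi$. Hence in every direction the variance of $\nu$ is at most a constant times that of $\pi$. The same holds for the maxima of the one-dimensional marginal densities. The maximum of a log-concave density on the line is within constant factors of the reciprocal of its standard deviation, and this gives the reverse inequality. ∎

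**3.2. Theorem.** *With $\tilde O(n^2)$ oracle calls and $\tilde O(n^{3.5}+n^{\omega+1})$ operations we can find, except with negligible probability, coordinates that fit $K$ and a point $c\in K$ such that $\mathbf E|x-c|^2=O(k)$ for uniform $x\in K$.*

**Proof.** By (F6) and scaling, we may assume that $B\subseteq K$ and that $K$ has polynomial diameter. Let $K_j=K\cap2^jB$. Then $K_0=B$, and $K_j=K$ for some $j=O(\ell)$. Also $K_j\subseteq K_{j+1}\subseteq2K_j$. It is enough to show how to pass from coordinates that fit $K_j$ to the conclusion of the theorem for $K'=K_{j+1}$.

We maintain coordinates, a point $c\in K'$ and a number $R\le k$ with two properties:

(i) $\mathbf E|x-c|^2\le R^2$ for uniform $x\in K'$;

(ii) $K'$ contains a ball of radius $\Omega(\ell^{-1/2})$ whose center is within $k$ of $c$.

Initially, (F1) shows that $K'$ has diameter at most $4(n+1)\le k$. So (i) and (ii) hold with $c=0$ and $R=k$.

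Let $\sigma=C_2\sqrt k$, where $C_2$ is a large constant. One *step* goes as follows. By (ii), the body $K'[c,\sigma]$ is tame, and we find a center of it. We draw $\tilde O(1)$ uniform points of it by Corollary 2.2, and apply the Rounding Algorithm to it. Let $\nu,m,\Sigma$ be as in Lemma 3.1. The leading $n\times n$ block $M'$ of the output satisfies $\Sigma\preceq M'\preceq O(\ell)\Sigma$. We pass to coordinates in which $M'=I$. The new $c$ is the first component of one more uniform point of the old body $K'[c,\sigma]$.

By (F3), the new point satisfies $|c-m|\le C\sqrt k$ except with tiny probability. By (F1) applied to $\nu$, property (ii) holds again. By Lemma 3.1, property (i) holds with $R$ replaced by
$$C\big(\sqrt k+R^2/\sigma^2\big)\le C\sqrt k+R/2\le k,$$
provided that $C_2^2\ge2C$.

After $\lceil\log_2k\rceil$ steps we have $R=O(\sqrt k)=O(\sigma)$. By the second part of Lemma 3.1, one more step gives coordinates that fit $K'$, after scaling by a constant.

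In each step, Corollary 2.2 uses $\tilde O(n\sigma)=\tilde O(n^{1.5})$ accesses, which cost $\tilde O(n^{3.5})$ operations. The rest is covered by Theorem 2.4. There are $\tilde O(1)$ steps in all. ∎

### c. The main volume algorithm.

Use the coordinates of Theorem 3.2. Move $c$ toward a known center of $K$ by an inverse polynomial fraction of their distance, and make it the origin. Then
$$rB\subseteq K,\qquad\mathbf E|x|^2\le R^2=O(k)\quad\text{for uniform }x\in K,$$
where $1/r$ is polynomial and known.

**Volume Algorithm.** (a) Let $\sigma_0=r/\sqrt{2k}$, and define
$$p_i=\frac{\ell^3\sqrt k}{\max\{1,\sigma_i\}},\qquad\sigma_{i+1}^{-2}=\Big(1-\frac1{p_i}\Big)\sigma_i^{-2}.$$
Stop at the first index $q$ with $\sigma_q^2\ge\ell^3\sqrt k$, and put $\sigma_{q+1}=\infty$. Write $f_i=f_{\sigma_i}$ for $i\le q$, and $f_{q+1}=1$. Let $Z_i=\int_Kf_i$. Then $Z_{q+1}=\operatorname{vol}(K)$. Since $f_0$ is supported in $rB$,
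$$Z_0=r^n\operatorname{vol}(B)\prod_{j=1}^k\frac{j}{j+n/2}.$$

(b) For $i=0,\dots,q$, draw $N_i=\lceil\ell^2p_i\varepsilon^{-2}\rceil$ independent uniform points of $K[0,\sigma_i]$ by Corollary 2.2, using the origin as the center. All walks for which $\sigma_i$ lies in the same interval $[2^j,2^{j+1})$ run side by side. Let $\alpha_i$ be the average of $f_{i+1}(x)/f_i(x)$ over the first components $x$ of these points.

(c) Return $Z_0\alpha_0\cdots\alpha_q$, multiplied by the absolute determinant of the map back to the original coordinates.

### d. Analysis of the algorithm.

**3.3. Theorem.** *Let $K\subseteq\mathbb R^n$ be a convex body given by a separation oracle and radii $r_0,R_0$ as in Section 0.b, and let $0<\varepsilon<1$. With probability at least $3/4$, the preliminary part followed by the Volume Algorithm returns a number between $(1-\varepsilon)\operatorname{vol}(K)$ and $(1+\varepsilon)\operatorname{vol}(K)$. It uses*
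$$\tilde O(n^2\varepsilon^{-2})\ \text{ oracle calls}\qquad\text{and}\qquad\tilde O(n^{3.5}+n^{\omega+1}\varepsilon^{-2})\ \text{ operations on real numbers}.$$

**Proof.** We may assume that the preliminary part succeeds. The number of samples is polynomial and each has negligible error, so we may also treat them as exact. Let $\nu_i$ have density $\mathbf 1_Kf_i/Z_i$.

**Claim 1.** *For each $i\le q$ there is a set $G_i$ on which $f_{i+1}/f_i$ varies by a factor of at most $e^2$, and whose complement has tiny measure under both $\nu_i$ and $\nu_{i+1}$.*

Write $\sigma=\sigma_i$, $\sigma'=\sigma_{i+1}$ and $f_{i+1}(x)/f_i(x)=e^{\psi(|x|)}$. The function $\psi$ is nondecreasing, with value $+\infty$ where $f_i$ vanishes. Differentiation gives
$$\psi'(t)\le4t\,(\sigma^{-2}-\sigma'^{-2})\qquad\text{for }t\le\sigma\sqrt k. \tag{3.1}$$

Under $\nu_{i+1}$ we have $\mathbf E|x|^2\le R^2$, because the weight is nonincreasing in $|x|$. We also have $\mathbf E|x|^2\le n\sigma'^2$. This follows from Lemma 2.1(b), since restriction to $K$ truncates the radial distribution on every ray from the origin.

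Let $t_0$ be the median of $|x|$ under $\nu_{i+1}$. By (F2),
$$\nu_{i+1}\{\,||x|-t_0|>bs\,\}\le Ce^{-s},$$
where $b=O(\sigma)$ if $i<q$, and $b=O(\sqrt\ell)$ if $i=q$. Put $t_1=t_0+b\ell^2$. By the moment bounds and the choice of $k$,
$$t_1\le\sigma\sqrt k,\qquad t_1=O\big(\min\{1,\sigma\}\sqrt k\big).$$
So (3.1) gives $b\psi'=O(\ell^{-3})$ on $[0,t_1]$ if $i<q$, and $b\psi'=O(\ell^{-5/2})$ there if $i=q$. In both cases $b\psi'\le\ell^{-2}$.

Let $G_i=\{x:\ ||x|-t_0|\le b\ell^2\}$. On this set $|\psi-\psi(t_0)|\le1$, and its complement has tiny $\nu_{i+1}$-measure. Since $d\nu_i/d\nu_{i+1}$ is proportional to $e^{-\psi}$, it is at most $C\exp(||x|-t_0|/(b\ell^2))$ everywhere. The tail bound now shows that the complement also has tiny $\nu_i$-measure. This proves the claim.

**Claim 2.** *The relative error exceeds $\varepsilon$ with probability $O(1/\ell)$.*

Replace $f_{i+1}/f_i$ by $\mathbf 1_{G_i}f_{i+1}/f_i$ in the definition of $\alpha_i$. Except with tiny probability, this changes nothing. The new variable has expectation $(Z_{i+1}/Z_i)\nu_{i+1}(G_i)$ under $\nu_i$, and it is at most a constant times this expectation. So the modified $\alpha_i$ has tiny relative bias and relative variance $O(1/N_i)$.

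There are $O(\ell)$ intervals $[2^j,2^{j+1})$. Within one of them, $p_i$ varies by a factor of at most 2, and the number of indices is $O(p_i)$. Hence $\sum_i1/N_i=O(\varepsilon^2/\ell)$. The $\alpha_i$ are independent, so their product has relative variance $O(\varepsilon^2/\ell)$. Chebyshev's inequality proves the claim.

It remains to count calls and operations. Consider one interval, let $\sigma$ be a value in it, and put $s=\max\{1,\sigma\}$. Note that $s=\tilde O(n^{1/4})$. The number of walks belonging to the interval is
$$N=\tilde O(ns^{-2}\varepsilon^{-2}).$$

By (F1), $K$ contains a ball of radius $\Omega(\ell^{-1/2})$ about its centroid, which is within $R$ of the origin. Contracting this ball toward the origin, we see that Corollary 2.2 applies with $\beta=\Omega(\ell^{-1/2}\min\{1,\sigma\})$. So each walk takes $\tilde O(ns)$ accesses, and the interval needs $\tilde O(n^2\varepsilon^{-2})$ calls.

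Put $\vartheta=\omega-2$. By Lemma 0.1, the number of operations is
$$\tilde O\big(n^{3+\vartheta}s^{1-2\vartheta}\varepsilon^{-2\vartheta}+n^{\omega+1}\varepsilon^{-2}\big).$$
If $\vartheta\ge1/2$, the second term dominates. If $\vartheta<1/2$, the first term is $\tilde O(n^{13/4+\vartheta/2}\varepsilon^{-2\vartheta})$. Since $(\vartheta-\frac12)^2\ge0$,
$$n^{13/4+\vartheta/2}\varepsilon^{-2\vartheta}\le\big(n^{7/2}\big)^{1-\vartheta}\big(n^{3+\vartheta}\varepsilon^{-2}\big)^{\vartheta}\le n^{7/2}+n^{\omega+1}\varepsilon^{-2}.$$
Summing over the $O(\ell)$ intervals and adding the cost from Theorem 3.2 completes the proof. ∎

**3.4. Corollary.** *In the model of Section 0.b the following hold.*

(a) *The volume of $K$ can be approximated with relative error $\varepsilon$ and failure probability at most $\delta_0<1/2$ using $\tilde O\big((n^{3.5}+n^{3.372}\varepsilon^{-2})\log(1/\delta_0)\big)$ operations and $\tilde O(n^2\varepsilon^{-2}\log(1/\delta_0))$ oracle calls.*

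(b) *A point whose distribution is within total variation distance $\varepsilon$ of the uniform distribution on $K$ can be generated with $\tilde O(n^{3.5})$ operations and $\tilde O(n^2)$ oracle calls.*

**Proof.** (a) Take $\omega=2.372$, and return the median of $O(\log(1/\delta_0))$ independent runs.

(b) Prepare $K$ as in Section 3.c, and let $\sigma=2R\ell^2$. Draw the first component $x$ of a uniform point of $K[0,\sigma]$. This takes $\tilde O(n^{1.5})$ accesses. Accept $x$ with probability $\min\{1,1/(2f_\sigma(x))\}$, which is at least $1/2$, and make at most $O(\ell)$ attempts.

An accepted point has density proportional to $\mathbf 1_K\min\{f_\sigma,1/2\}$. By (2.1), this function takes its maximum value on all of $K\cap R\ell^2B$. By (F3), this set contains all but a tiny fraction of the volume of $K$. ∎

**Remark.** For fixed $\varepsilon$ and $\omega<5/2$, the only part that costs $n^{3.5}$ is the generation of the polylogarithmically many points in the proof of Theorem 3.2. All other parts have a smaller exponent. We do not know whether these points can be generated faster.

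## References

J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou (2025): More asymmetry yields faster matrix multiplication, *Proc. SODA*.

A. Bouchard-Côté, S. J. Vollmer and A. Doucet (2018): The bouncy particle sampler, *J. Amer. Statist. Assoc.* **113**.

B. Cousins and S. Vempala (2018): Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume, *SIAM J. Comput.* **47**.

A. Eberle and F. Lörler (2026): Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary.

R. Eldan (2013): Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.* **23**.

H. Jia, A. Laddha, Y. T. Lee and S. Vempala (2026): Reducing isotropy and volume to KLS: faster rounding and volume algorithms, arXiv:2008.02146 (revised version).

R. Kannan, L. Lovász and M. Simonovits (1995): Isoperimetric problems for convex bodies and a localization lemma, *Discrete Comput. Geom.* **13**.

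R. Kannan, L. Lovász and M. Simonovits (1997): Random walks and an $O^*(n^5)$ volume algorithm for convex bodies, *Random Structures Algorithms* **11**.

B. Klartag (2023): Logarithmic bounds for isoperimetry and slices of convex sets, *Ars Inveniendi Analytica*.

B. Klartag and O. Ordentlich (2025): The strong data processing inequality under the heat flow, *IEEE Trans. Inform. Theory* **71**.

M. Ledoux (2001): *The Concentration of Measure Phenomenon*, Amer. Math. Soc.

Y. T. Lee, A. Sidford and S. Vempala (2018): Efficient convex optimization with membership oracles, *Proc. COLT*.

Y. P. Liu, R. Peng, A. Stepin and C. Tang (2026): Near-optimal oracle bounds for isotropic rounding, arXiv:2610.06706.

L. Lovász and M. Simonovits (1993): Random walks in a convex body and an improved volume algorithm, *Random Structures Algorithms* **4**, 359–412.

L. Lovász and S. Vempala (2006): Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm, *J. Comput. System Sci.* **72**.

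J. Lu (2026): A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics (preprint).

R. J. McCann (1997): A convexity principle for interacting gases, *Adv. Math.* **128**.

M. Michel, A. Durmus and S. Sénécal (2020): Forward event-chain Monte Carlo, *J. Comput. Graph. Statist.* **29**.

S. Mitra, V. Srinivasan, X. Wang and A. Wibisono (2026): Accelerated mixing time of randomized Hamiltonian Monte Carlo (preprint).

P. Monmarché and L. Wang (2026): On the entropic convergence for piecewise deterministic samplers (preprint).

G. Paouris (2006): Concentration of mass on convex bodies, *Geom. Funct. Anal.* **16**.

E. A. J. F. Peters and G. de With (2012): Rejection-free Monte Carlo sampling for general potentials, *Phys. Rev. E* **85**.

J. A. Tropp (2012): User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* **12**.

P. M. Vaidya (1996): A new algorithm for minimizing convex functions over convex sets, *Math. Programming* **73**.

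C. Villani (2009): *Optimal Transport: Old and New*, Springer.
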